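# A Doubly Exponential Barrier to Rounding Valuated Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A submodular function on $n$ elements can be rounded to an integral submodular function with error $O(n^2)$. We show that nothing comparable holds for valuated matroids, the 0-1 case of the cost functions in M-convex submodular flow. For all large $n$, some half-integral valuated matroid on $n$ elements is at distance at least $2^{2^n/\mathrm{poly}(n)}$, in the maximum norm, from every integral one. A function that satisfies the exchange axiom up to an additive 1 can be equally far from every valuated matroid. Both bounds are tight up to the polynomial in the exponent.

Scaling a relaxation parameter avoids this barrier. Given two finite-valued functions on $r$-subsets that satisfy the three-term exchange conditions up to $\varepsilon>0$, we maximize their sum to within $3r^2\varepsilon$ in weakly polynomial time, and find prices that certify this. The order $r^2\varepsilon$ is best possible for such a certificate.

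## 1 Introduction

A scaling algorithm usually begins by dividing its data by a power of two and rounding. When the data form a submodular function $f$ on an $n$-set $V$, the rounded function need not be submodular. Iwata [13] repaired it using the function $b(X)=|X|\cdot|V-X|$. The sum $\lfloor f\rfloor+b$ is integral, submodular, and within $O(n^2)$ of $f$. Fleischer, Iwata, and McCormick [7] obtained a faster algorithm for minimum cost submodular flow by leaving $f$ unrounded and scaling the parameter $\delta$ in $f+\delta b$.

Murota [20] generalized submodular flow by allowing an M-convex cost on the boundary of the flow. On 0-1 vectors these costs are the negatives of the *valuated matroids* of Dress and Wenzel [5]. Their counterparts on sets of all sizes are the gross substitutes valuations of economics [8]. Two known scaling algorithms for this problem do not round the cost function. Iwata and Shigeno [15] scale its conjugate, and Iwata, Moriguchi, and Murota [14] extend the relaxation of [7].

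This raises two questions. Can a valuated matroid be *rounded* to a nearby integral one? Can a function that nearly satisfies the exchange axiom be *repaired* to a nearby valuated matroid? An analogue of $b$ would settle both, and would let algorithms for small integral costs serve as scaling phases.

In this paper we show that the worst-case error in both problems is doubly exponential. For large $n$, its logarithm lies between $2^n/n^{O(1)}$ and $2^n+n$. The obstruction does not need huge values. For every range of values up to $2^{2^n/n^{O(1)}}$, we give examples whose error is a constant fraction of the range. On these examples no rounding beats the zero function by more than a constant factor. It also follows that some combinatorial types of valuated matroids can be realized in integers only with $2^n/n^{O(1)}$ bits in a single value.

The known bounds for neighboring problems are much smaller. For submodular functions, Chierichetti, Dasgupta, and Kumar [2] place the repair error between $\Omega(\sqrt n)$ and $O(n^2)$. Harks [11] uses a cardinality correction like $b$ to round polymatroids in congestion games. In rank two, valuated matroids are essentially tree metrics, and Gromov's tree approximation theorem [10] gives repair error $O(\log n)$.

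Our starting point is classical. A plane configuration can square a number, and hence double its valuation. We use the multiplication of Dowling geometries [4]; repeated squaring was used in a similar way for order types by Goodman, Pollack, and Sturmfels [9]. Each doubling consumes new elements, so this gives only a singly exponential bound.

The new step is to reuse the same eleven elements for almost $2^n$ doublings, with the other elements serving as an address. Codes have long been used to place exponentially many *independent* features in a matroid [16]. Here consecutive features must pass a number to one another, and must do so exactly in every nearby valuated matroid.

We then show that relaxation succeeds where repair fails. The intersection theorem for valuated matroids [19] holds, with error $O(r^2\varepsilon)$, for finite-valued functions of rank $r$ that satisfy the three-term exchange conditions up to $\varepsilon$. The proof is a scaling algorithm in the spirit of [7]. It combines Murota's cycle canceling [19] with a threshold that depends on the length of the cycle, an idea that Brown, Laddha, Pittu, Singh, and Tetali [1] used for determinants. As an application we get an additive guarantee for welfare maximization with approximate gross substitutes. For the effect of multiplicative perturbations on that problem, see [22].

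Our lower bounds concern rounding the values of a function, not coarsening its domain. We do not improve the running time for submodular flow with linear costs.

## 2 Preliminaries on Valuated Matroids

We write $X+v$ and $X-v$ for adding and deleting an element, and $\|\cdot\|$ for the maximum norm. For background see Murota [21].

### 2.1 Exchange and Defect

Let $|V|=n$, and let $\omega:\binom Vr\to\mathbf R$. An *octahedron* consists of an $(r-2)$-set $S$ and four further elements $v_1,\dots,v_4$. Its six *members* are the sets $S+v_i+v_j$. Each way of splitting the four elements into two pairs gives a *sum*, such as
$$\omega(S+v_1+v_2)+\omega(S+v_3+v_4).$$
We say that $\omega$ has *defect at most $\varepsilon$* if, in every octahedron, the two largest of the three sums differ by at most $\varepsilon$. Adding a linear function $p(B)=\sum_{v\in B}p(v)$ does not change the defect.

The function $\omega$ is a *valuated matroid* if, for all $r$-sets $B,B'$ and all $u\in B-B'$, some $v\in B'-B$ satisfies
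$$\omega(B)+\omega(B')\le\omega(B-u+v)+\omega(B'+u-v).\tag{1}$$
The usual definition also permits the value $-\infty$. Our examples are finite, so allowing $-\infty$ in an approximation would not help.

Valuated matroids have defect zero. The converse is the local exchange theorem [21], whose standard proof we repeat in order to track the error.

**Lemma 2.1** *If $\omega$ has defect at most $\varepsilon$, then (1) holds with $(|B-B'|-1)\varepsilon$ added to its right side.*

*Proof.* Fix $B$ and $u$. After adding a linear function, we may assume that $\omega(B-u+v)=\omega(B)$ for all $v\notin B$. We must then bound
$$D(B')=\omega(B')-\max_{v\in B'-B}\omega(B'+u-v),$$
which is zero when $|B-B'|=1$.

Otherwise take $u_0\in B-B'$ different from $u$. Choose $v_0\in B'-B$ to maximize the value of $B''=B'+u_0-v_0$. For $v\in B''-B$, the defect bound shows that $\omega(B')+\omega(B''+u-v)$ is at most
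$$\varepsilon+\max\{\omega(B'')+\omega(B'+u-v),\ \omega(B'+u_0-v)+\omega(B'+u-v_0)\}.$$
This is at most $\varepsilon+\omega(B'')+\omega(B')-D(B')$. Hence $D(B')\le D(B'')+\varepsilon$, and induction finishes the proof. ■

### 2.2 Standard Constructions

A function $g:2^V\to\mathbf R\cup\{-\infty\}$ is *M$^\natural$-concave* if, after $n$ dummy elements are added to $V$, the function $B\mapsto g(B\cap V)$ on $n$-sets satisfies (1). The finite M$^\natural$-concave functions are the *gross substitutes* functions [8]. They are submodular.

**Theorem 2.2 ([5, 17, 18, 21])** *The following functions are M$^\natural$-concave.*

⟨a⟩ *$X\mapsto\sum_Y\phi_Y(|X\cap Y|)$, where the sets $Y$ form a laminar family and each $\phi_Y$ is concave.*

⟨b⟩ *$X\mapsto\max_{I\subseteq X}\{g_1(I)+g_2(X-I)\}$, where $g_1,g_2$ are M$^\natural$-concave and finite at $\emptyset$.*

⟨c⟩ *For a matrix over $\mathbf Q(t)$, the largest degree of an $|X|\times|X|$ minor with column set $X$. The value is $0$ for $X=\emptyset$ and $-\infty$ for dependent $X$.*

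⟨d⟩ *$X\mapsto\max_B\{\omega(B)+M|X\cap B|\}$, where $\omega$ is a valuated matroid and $M\ge0$.*

*The restriction of a finite M$^\natural$-concave function to the $r$-sets is a valuated matroid.* ■

## 3 The Rounding and Repair Problems

Let $\mathrm{Round}(n)$ be the supremum, over valuated matroids of any rank on $n$ elements, of the distance to the nearest integral valuated matroid. Let $\mathrm{Repair}(n)$ be the supremum, over functions of defect at most 1, of the distance to the nearest valuated matroid. General proximity results show that both are finite.

**Theorem 3.1 (Cook, Gerards, Schrijver, and Tardos [3])** *Let $M$ be an integral matrix with $N$ columns whose minors have absolute value at most $D\ge1$. If $Mx\le0$, then some integral $x'$ has $Mx'\le0$ and $\|x-x'\|\le ND$. If $Mx\le\mathbf 1$, then some real $x'$ has $Mx'\le0$ and $\|x-x'\|\le ND$.* ■

**Corollary 3.2** *Both $\mathrm{Round}(n)$ and $\mathrm{Repair}(n)$ are at most $2^{2^n+n}$.*

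*Proof.* In each octahedron, name the sums so that $s_1\ge s_2\ge s_3$ for the given function. Impose $s_1=s_2\ge s_3$ on an unknown function $x$. This is a system $Mx\le0$ in $N\le2^n$ variables, and its solutions are valuated matroids. The given function violates each row by at most its defect. Each row has Euclidean norm 2, so Hadamard's inequality lets us take $D=2^N$. ■

The next two sections show that this crude estimate is nearly exact.

## 4 A Doubling Gadget

Let $e_1,e_2,e_3$ be the unit vectors of $\mathbf Q(t)^3$. For a nonzero polynomial $\alpha$, put
$$x(\alpha)=e_1-\alpha e_2,\qquad y(\alpha)=e_2-\alpha e_3,\qquad z(\alpha)=e_1-\alpha e_3.$$
Then
$$x(\alpha),\ y(\beta),\ z(\gamma)\ \text{ are dependent if and only if }\ \gamma=\alpha\beta.\tag{2}$$
The *gadget* $G(\alpha,\beta)$ is the matrix with the following eleven columns:

- the *frame* $e_1,\ e_2,\ e_3,\ x^*=x(1),\ y^*=y(1)$;
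- the *input* $x=x(\alpha),\ y=y(\alpha),\ z=z(\alpha)$;
- the *output* $x'=x(\beta),\ y'=y(\beta),\ z'=z(\beta)$.

Divide each column by a power of $t$ so that its largest entry has degree zero. Let $\nu$ be the function that Theorem 2.2⟨c⟩ assigns to the resulting matrix.

**Lemma 4.1** *The function $\nu$ is nonincreasing, and its finite values are integers between $-3\max\{\deg\alpha,\deg\beta\}$ and $0$. Its restriction to the frame and input depends only on $\alpha$, and has finite values at least $-3\deg\alpha$. The independent sets of this restriction are the same for all $\alpha\ne0,1$. The same statements hold for the frame and output, with $\beta$ in place of $\alpha$.*

*Proof.* All scaled entries have degree at most zero, so Laplace expansion shows that $\nu$ is nonincreasing. Before scaling, every nonzero minor is a polynomial and has nonnegative degree. This gives the lower bounds.

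For $\alpha\ne0,1$, no two columns of the frame and input are parallel. A triple with two columns in a coordinate plane is dependent exactly when its third column lies in that plane. Every other triple is of the form (2), and its status is the same for all $\alpha\ne0,1$. ■

Consider a real function $[\,\cdot\,]$ on the independent triples of a gadget. Call it *consistent* if
$$[abc]-[ab'c]=[abc']-[ab'c']\tag{3}$$
whenever the five columns are distinct, $\{a,b,b'\}$ is dependent, and the four displayed triples are independent. For columns $\xi,\upsilon,\zeta$ of the forms $x(\cdot),y(\cdot),z(\cdot)$ respectively, define
$$\lambda(\xi)=[\xi e_1e_3]-[\xi e_2e_3],\quad \lambda(\upsilon)=[\upsilon e_2e_1]-[\upsilon e_3e_1],\quad \lambda(\zeta)=[\zeta e_1e_2]-[\zeta e_3e_2].$$
The *input reading* is $\mu=\lambda(x)-\lambda(x^*)$, and the *output reading* is $\mu'=\lambda(x')-\lambda(x^*)$. For $\nu$ itself the readings are $\deg\alpha$ and $\deg\beta$.

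**Lemma 4.2** *Every consistent function on $G(\alpha,\alpha^2)$ has $\mu'=2\mu$. Every consistent function on $G(1,-1)$ has $\mu'=0$.*

*Proof.* Let $\xi,\upsilon,\zeta$ be dependent. Applying (3) to the dependent triples $\{\xi,e_1,e_2\}$, $\{\upsilon,e_2,e_3\}$, and $\{\zeta,e_1,e_3\}$ gives
$$\lambda(\xi)=[\xi\upsilon e_1]-[\xi\upsilon e_2],\quad\lambda(\upsilon)=[\xi\upsilon e_2]-[\xi\upsilon e_3],\quad\lambda(\zeta)=[\xi\zeta e_1]-[\xi\zeta e_3].$$
Applying it to $\{\xi,\upsilon,\zeta\}$ gives $[\xi\upsilon e_1]-[\xi\upsilon e_3]=[\xi\zeta e_1]-[\xi\zeta e_3]$. Thus $\lambda(\zeta)=\lambda(\xi)+\lambda(\upsilon)$.

In $G(\alpha,\alpha^2)$, by (2), the column $z$ is dependent on $x,y^*$ and also on $x^*,y$. Hence $\lambda(y)-\lambda(y^*)=\mu$. The column $z'$ is dependent on $x',y^*$ and also on $x,y$. Hence $\mu'=2\mu$.

In $G(1,-1)$, the first argument applied to $z'$ gives $\lambda(y')-\lambda(y^*)=\mu'$. The column $z$ is dependent on $x',y'$ and also on $x^*,y^*$. Hence $2\mu'=0$. ■

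## 5 An Exponentially Long Chain of Gadgets

### 5.1 The Construction

Fix an eleven-element set $A\subset V$, which will carry the columns of every gadget. The part of an $r$-set outside $A$ is its address. Addresses inside a set $Z_j$ will select gadget $j$. Addresses containing a set $Q_j$ will retain only the frame and the triple shared by gadgets $j-1$ and $j$, which frees three elements for reuse. We first find a long sequence of such sets with no unwanted near-coincidences.

**Lemma 5.1** *There is an absolute constant $\kappa$ with the following property. For all large $n$ and all $m\le2^n/n^\kappa$, there are sets $Q_1,\dots,Q_{m+1}\subseteq V-A$ of a common size $q$ such that, with $Z_j=Q_j\cup Q_{j+1}$,*

⟨a⟩ *$|Q_i-Q_j|\ge50$ for $i\ne j$;*

⟨b⟩ *$|Q_i-Z_j|\ge49$ for $i\notin\{j,j+1\}$;*

⟨c⟩ *$|Z_i\cap Z_j|\le q+2$ for $i\ne j$.*

*Proof.* Put $\ell=\lceil100\log_2n\rceil$ and $d=2\ell+1$. Reserve $2d$ disjoint blocks of 50 elements in $V-A$, one for each value of each of $d$ bits. Let $H$ be the rest of $V-A$, and put $h=\lfloor|H|/2\rfloor$.

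List the $h$-subsets of $H$ as $X_1,X_2,\dots$ so that consecutive sets differ by one exchange [23]. Color them greedily with strings $\chi(X)\in\{0,1\}^\ell$ so that distinct sets with $|X-X'|<50$ get different colors. This is possible because each set has fewer than $n^{100}$ such neighbors.

A *state* is an $h$-set $X$ together with a string $\sigma\in\{0,1\}^d$. The string consists of two registers of $\ell$ bits and a flag that points to one of them. We maintain that the flagged register holds $\chi(X)$. Start with $X=X_1$. While $X=X_s$, change the unflagged register to $\chi(X_{s+1})$, correcting one bit per step. Then, in one step, flip the flag and replace $X_s$ by $X_{s+1}$.

This process visits at least $\binom{|H|}{h}\ge2^n/n^{O(1)}$ states. Each step changes exactly one bit of $\sigma$ and exchanges at most one element of $X$. States with the same set have different strings. Therefore two different states with the same string have distinct sets of the same color, and these satisfy $|X-X'|\ge50$.

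Let $Q_j$ be the set of the $j$th state together with the $d$ blocks selected by its string. If states $i$ and $j$ have different strings, then $Q_i-Q_j$ contains a block. Otherwise it contains 50 elements of $H$. This proves ⟨a⟩.

For ⟨b⟩, either $Q_i-Z_j$ contains a block, or state $i$ has the same string as state $j$ or state $j+1$. In the latter case, 50 elements of $Q_i\cap H$ avoid the set of that state, and at most one of them lies in $Z_j$.

Finally, if $i<j$, then ⟨b⟩ gives $|Z_i-Z_j|\ge49$. Since $|Z_i|\le q+51$, we get ⟨c⟩. ■

Fix such sets with $m\ge2$, and put
$$r=q+32,\qquad\Delta=2^m,\qquad\alpha_j=t^{2^{j-1}}\quad(1\le j\le m+1).$$
Partition $A$ into a five-element set $F$ and two ordered triples $T_0,T_1$. Write $A_j=F\cup T_{j\bmod2}$.

For $1\le j\le m$, place $G(\alpha_j,\alpha_{j+1})$ on $A$, with its frame on $F$, its input on $T_{j\bmod2}$, and its output on the other triple. Let $\nu_j$ be its function, extended by $-\infty$ to sets not contained in $A$. For $2\le j\le m$, the functions $\nu_{j-1}$ and $\nu_j$ agree on subsets of $A_j$.

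For $X\subseteq V$, consider the constraints
$$\begin{array}{lll}\text{link } i:&|X\cap(Q_i\cup A_i)|\le q&(1\le i\le m+1),\\[2pt] \text{gadget } j:&|X\cap(Z_j\cup A)|\le r-3&(1\le j\le m).\end{array}$$
Let $\pi(X)$ be the sum of the amounts by which $X$ violates them.

**Lemma 5.2** *For every octahedron there are $j$ and $i\in\{j,j+1\}$ such that its members violate no constraints other than link $i$ and gadget $j$.*

*Proof.* Let $S$ be the common $(r-2)$-set. If a member $B$ violates link $i$, then $|Q_i-B|\le7$ because $|A_i|=8$. Hence $|Q_i-S|\le9$. If a member $B$ violates gadget $j$, then $|B-Z_j|\le2+11$, and so $|S-Z_j|\le13$.

Two violated links would give $|Q_i\cup Q_{i'}|\le r+16=q+48$, contrary to Lemma 5.1⟨a⟩. Two violated gadgets would give $|Z_j\cap Z_{j'}|\ge r-28=q+4$, contrary to ⟨c⟩. A violated link and a violated gadget give $|Q_i-Z_j|\le22$, so $i\in\{j,j+1\}$ by ⟨b⟩. ■

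For an $r$-set $B$, define $j(B)=j$ if $B$ violates gadget $j$. If $B$ violates only link $i$, put $j(B)=\min\{i,m\}$. If it violates nothing, put $j(B)=1$. Our first example is
$$\omega(B)=\max_{I\subseteq B\cap A}\{\nu_{j(B)}(I)-11\Delta\,\pi(B-I)\}.\tag{4}$$
Our second example $\widetilde\omega$ is defined in the same way, except that the first gadget is replaced by $G(1,-1)$.

Both functions are integral and nonpositive. An $r$-set violates at most one link, by at most 8, and at most one gadget, by at most 3. Taking $I=\emptyset$ therefore shows that all values lie in $[-121\Delta,0]$.

### 5.2 Maintaining the Exchange Property

**Lemma 5.3** *The function $\omega$ is a valuated matroid, and $\widetilde\omega$ has defect at most 12.*

*Proof.* Fix an octahedron, and take $i,j$ from Lemma 5.2. Let $\pi_{ij}$ be the total violation of link $i$ and gadget $j$ alone. Define
$$g(X)=\max_{I\subseteq X}\{\nu_j(I)-11\Delta\,\pi_{ij}(X-I)\}.$$
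Since $Q_i\cup A_i\subseteq Z_j\cup A$, Theorem 2.2 shows that $g$ is finite and M$^\natural$-concave. Hence its two largest sums in this octahedron are equal.

We claim that $\omega(B)=g(B)$ for every member $B$. On subsets of $B$ we have $\pi=\pi_{ij}$, so only the choice of gadget matters.

- If $B$ violates gadget $j$, then $j(B)=j$.
- If $B$ violates nothing, then both values are zero.
- If $B$ violates only link $i$, then replacing $I$ by $I\cap A_i$ leaves the penalty unchanged and does not decrease the gadget value. Both maxima can thus be restricted to $I\subseteq A_i$, where $\nu_j$ and $\nu_{j(B)}$ agree.

So $\omega$ has defect zero, and Lemma 2.1 applies.

For $\widetilde\omega$, the same argument fails only in the last case, with $i=2$ and $j=1$. There $g$ uses $G(1,-1)$, whereas $\widetilde\omega$ uses $G(t^2,t^4)$. By Lemma 4.1 these have the same independent subsets of $A_2$. On those subsets the first has value zero and the second has values in $[-6,0]$. Hence $\widetilde\omega-g$ lies in $[-6,0]$ on every member. Each sum drops by an amount between 0 and 12, so the two largest sums differ by at most 12. ■

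### 5.3 Rigidity

In Lemmas 5.4 and 5.5, $f$ denotes either $\omega$ or $\widetilde\omega$. Call an $r$-set *high* if its $f$-value is at least $-3\Delta$, and *low* if its $f$-value is at most $-11\Delta$. A *word* is an $(r-3)$-subset of $V-A$. Two words are *adjacent* if they differ by one exchange.

**Lemma 5.4** *Let $P$ be a word and $T$ a triple.*

⟨a⟩ *Suppose that $P\subseteq Z_j$ and $T\subseteq A$. If $T$ is independent in gadget $j$, then $f(P\cup T)=\nu_j(T)$ and $P\cup T$ is high. Otherwise $P\cup T$ is low.*

⟨b⟩ *If $P\supseteq Q_j$ and $T\subseteq A_j$ is independent in the gadgets next to link $j$, then $P\cup T$ is high.*

⟨c⟩ *An $r$-set is low if it contains $r-2$ elements of some $Z_j$, or if it contains some $Q_j$ together with four elements of $A_j$.*

*Proof.* A word violates no constraint. In ⟨a⟩ and ⟨b⟩, the choice $I=T$ in (4) therefore has no penalty, while every other choice has $\pi(B-I)\ge1$. In ⟨a⟩ we have $j(B)=j$, and in ⟨b⟩ we have $j(B)\in\{j-1,j\}$. Now apply Lemma 4.1.

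In ⟨c⟩, an independent set $I\subseteq A$ has at most three elements. Removing it leaves the relevant constraint violated. ■

Given any $\eta:\binom Vr\to\mathbf R$ and a word $P$, put $[T]=\eta(P\cup T)$. Let $\mu_j(P)$ be the reading, in the sense of Section 4, of the triple $T_{j\bmod2}$. It is a signed sum of four values of $\eta$.

**Lemma 5.5** *Let $\eta$ be a valuated matroid with $\|\eta-f\|\le\Delta$. Then:*

⟨a⟩ *for each word $P\subseteq Z_j$, the function $T\mapsto\eta(P\cup T)$ is consistent on gadget $j$;*

⟨b⟩ *the reading $\mu_j(P)$ has the same value $\mu_j$ for all words $P$ contained in $Z_{j-1}$ or in $Z_j$, where undefined sets are omitted.*

*Proof.* Suppose that two sums of an octahedron involve only high sets, and that the third involves a low set. For $\eta$, the first two sums are at least $-8\Delta$, and the third is at most $-9\Delta$. The first two are therefore equal.

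For ⟨a⟩, apply this observation to the octahedron with common set $P+a$ and further elements $b,b',c,c'$. Lemma 5.4⟨a⟩ supplies the high and low sets, and the resulting equality is (3).

For ⟨b⟩, consider three families of words: those inside $Z_{j-1}$, those containing $Q_j$, and those inside $Z_j$. Each family is connected under adjacency. The middle family meets both others, because $q\le r-3\le q+50$. It suffices to compare adjacent words $P,P'$ in one family.

Write $P=R+u$ and $P'=R+v$. Let $\xi$ be either $x^*$ or the $x$-column of $T_{j\bmod2}$. Take the octahedron with common set $R+\xi+e_3$ and further elements $u,v,e_1,e_2$.

By Lemma 5.4⟨a⟩ and ⟨b⟩, the four members containing exactly one of $u,v$ are high. By Lemma 5.4⟨c⟩, the member containing both is low in the first and third families, and the member containing neither is low in the second. The resulting equality says that $\lambda(\xi)$ is the same at $P$ and at $P'$. Hence $\mu_j(P)=\mu_j(P')$. ■

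We can now prove the main result.

**Theorem 5.6** *For all large $n$ and every integer $m$ with $2\le m\le2^n/n^\kappa$, there are integral functions $\omega,\widetilde\omega$ on the $r$-subsets of an $n$-set, for some $r$, with values in $[-121\cdot2^m,0]$ and the following properties.*

⟨a⟩ *The function $\omega$ is a valuated matroid, and $\omega/2$ is at distance at least $2^{m-3}$ from every integral valuated matroid.*

⟨b⟩ *The function $\widetilde\omega$ has defect at most 12, and is at distance at least $2^{m-2}$ from every valuated matroid.*

*Consequently, $\log_2\mathrm{Round}(n)$ and $\log_2\mathrm{Repair}(n)$ both lie between $2^n/n^\kappa-7$ and $2^n+n$.*

*Proof.* By Lemma 5.4⟨a⟩, both examples have output reading $\deg\alpha_{m+1}=\Delta$ at every word inside $Z_m$. Suppose that a valuated matroid $\eta$ is at distance less than $\Delta/4$ from one of them. Then its last reading satisfies
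$$0<\mu_{m+1}<2\Delta.\tag{5}$$

If $\eta$ approximates $\omega$, then Lemmas 4.2 and 5.5 give $\mu_{m+1}=2^m\mu_1$. If all values of $\eta$ are even integers, this is a multiple of $2\Delta$, contrary to (5). Dividing by two proves ⟨a⟩.

If $\eta$ approximates $\widetilde\omega$, then the same lemmas give $\mu_2=0$ and $\mu_{m+1}=2^{m-1}\mu_2=0$, again contrary to (5). This proves ⟨b⟩.

For the last statement, take $m=\lfloor2^n/n^\kappa\rfloor$, divide $\widetilde\omega$ by 12, and use Corollary 3.2. ■

By Lemma 2.1, the function $\widetilde\omega/(12r)$ satisfies the full exchange axiom (1) up to an additive 1. So the repair error stays doubly exponential under this stronger hypothesis.

**Corollary 5.7** *For $n$ and $m$ as in Theorem 5.6, some nondecreasing half-integral gross substitutes function on $n$ items is at distance at least $2^{m-3}$ from every integral gross substitutes function.*

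*Proof.* Apply Theorem 2.2⟨d⟩ to $\omega/2$ with $M=121\Delta$. The resulting function is nondecreasing and equals $\omega/2+Mr$ on the $r$-sets. An integral gross substitutes function restricts there to an integral valuated matroid. ■

Frank and Tardos [6] replace a linear cost by one of polynomial bit length without changing the outcome of any comparison with small coefficients. The next corollary rules out the corresponding preprocessing of valuated matroids. Say that two functions have the same *type* if their three sums are ordered in the same way, including ties, in every octahedron.

**Corollary 5.8** *Every integral function of the same type as $\omega$ has two values that differ by at least $2^{m-1}$.*

*Proof.* Lemma 5.5 was deduced from equalities between sums. These hold for $\omega$, and hence for every function of its type. Such a function therefore has $\mu_{m+1}=2^m\mu_1$.

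For a word $P\subseteq Z_1$, the reading $\mu_1$ is the difference of two sums in the octahedron with common set $P+e_3$ and further elements $x,x^*,e_1,e_2$. It is positive for $\omega$, so it is at least 1 for any integral function of the same type. Finally, $\mu_{m+1}$ is a sum of two differences of values. ■

## 6 A Scaling Algorithm without Rounding

Let $\omega_1,\omega_2:\binom Vr\to\mathbf R$ be given by evaluation oracles. Assume that both have defect at most a known $\varepsilon>0$, and that the values of each lie in an interval of known length $W$. We want to maximize $\omega_1+\omega_2$. By Theorem 5.6, repairing the functions first may cost a constant fraction of $W$. We instead relax the optimality condition by a parameter $\delta$, which we scale down to $\varepsilon$.

### 6.1 Exchange Lemmas

In this subsection $f$ is any function of defect at most $\varepsilon$. For $u\in B$ and $v\notin B$, write $f(B,u,v)=f(B-u+v)-f(B)$.

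Let $B'=B-u+v$, and take $u'\in B-u$ and $v'\notin B+v$. After subtracting $2f(B)$, the three sums of the octahedron on $u,u',v,v'$ are
$$f(B,u,v)+f(B',u',v'),\quad f(B,u,v)+f(B,u',v'),\quad f(B,u,v')+f(B,u',v).\tag{6}$$
The next two lemmas are approximate forms of Murota's upper-bound and unique-max lemmas [19].

**Lemma 6.1** *Let $|B-B^*|=k$, and suppose that $f(B,u,v)\le g$ for all $u\in B-B^*$ and $v\in B^*-B$. Then $f(B^*)-f(B)\le kg+\binom k2\varepsilon$.*

*Proof.* Perform the exchange of largest value $g_0\le g$ among these pairs. The last two sums in (6) are at most $2g_0$. Hence each remaining exchange has value at most $g_0+\varepsilon$ at $B'$. Apply induction with $g+\varepsilon$. ■

**Lemma 6.2** *Let $u_1,\dots,u_k\in B$ and $v_1,\dots,v_k\notin B$ be distinct. Suppose that $f(B,u_i,v_i)\ge g$ for all $i$, and that $f(B,u_i,v_j)\le g-2(k-1)\varepsilon$ for all $i\ne j$. Then performing all $k$ exchanges increases $f$ by at least $kg-\binom k2\varepsilon$.*

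*Proof.* The case $k=1$ is immediate. Let $k\ge2$, $\gamma=2(k-1)\varepsilon$, and $B'=B-u_1+v_1$. For distinct $i,j\ge2$, (6) gives
$$f(B',u_i,v_j)\le\max\{g-\gamma,\ g-2\gamma\}+\varepsilon=(g-\varepsilon)-2(k-2)\varepsilon.$$
For $i=j\ge2$, the second sum in (6) exceeds the third by at least $2\gamma>\varepsilon$. The first sum is then at least the second minus $\varepsilon$, so $f(B',u_i,v_i)\ge g-\varepsilon$. Apply induction with $g-\varepsilon$. ■

### 6.2 Canceling Profitable Cycles

The *exchange graph* of $B$ has node set $V$. For each $u\in B$ and $v\notin B$, it has an arc $(u,v)$ of gain $\omega_1(B,u,v)$ and an arc $(v,u)$ of gain $\omega_2(B,u,v)$. Replacing the functions by $\omega_1+p$ and $\omega_2-p$ adds to each arc the price of its head minus the price of its tail. The gains of closed walks do not change.

A closed walk with $2k$ arcs, where $1\le k\le r$, is *$\delta$-profitable* if its gain exceeds $2k^2\delta$. Dynamic programming over the number of arcs finds a profitable walk with the fewest arcs in polynomial time. That walk is a simple cycle, since otherwise it would split into two shorter closed walks, one of them profitable. To *cancel* the cycle, replace $B$ by its symmetric difference with the nodes of the cycle.

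```
B := any r-set
δ := the least number of the form ε·2^s, s = 0, 1, 2, ..., that is at least W
while δ ≥ ε
    while the exchange graph of B has a δ-profitable closed walk
        cancel one with the fewest arcs
    δ := δ/2
return B
```

*Figure 1: The scaling algorithm.*

**Lemma 6.3** *Each cancellation increases $\omega_1+\omega_2$ by more than $2\delta$.*

*Proof.* Let the cycle have $2k$ arcs. Choose prices that give all its arcs the same gain $g$. Then $g>k\delta$.

Any other arc between nodes of the cycle closes, together with a path of the cycle, a cycle of $2\ell$ arcs with $1\le\ell<k$. That cycle is not profitable. Hence the gain of the arc is at most
$$2\ell^2\delta-(2\ell-1)g<g-2\ell(k-\ell)\delta\le g-2(k-1)\varepsilon.$$
Lemma 6.2 now applies to $\omega_1+p$ with the cycle arcs leaving $B$, and to $\omega_2-p$ with the cycle arcs entering $B$. The total increase is at least
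$$2kg-k(k-1)\varepsilon>k(k+1)\delta\ge2\delta.\qquad■$$

**Lemma 6.4** *If $\delta\ge\varepsilon$ and there is no $\delta$-profitable closed walk, then a shortest path computation gives prices $p$ such that $B$ maximizes each of $\omega_1+p$ and $\omega_2-p$ to within $\frac32r^2\delta$.*

*Proof.* A simple cycle has $2k\le2r$ arcs and gain at most $2k^2\delta$. Subtracting $r\delta$ from every arc therefore leaves no positive cycle. Hence there are prices under which every arc has gain at most $r\delta$. Lemma 6.1 bounds the possible improvement of each function by $r^2\delta+\binom r2\varepsilon$. ■

**Theorem 6.5** *Let $\omega_1,\omega_2$ be finite-valued functions on $r$-subsets, each with defect at most $\varepsilon>0$ and range at most $W$. Using $O(nr^3\log(2+W/\varepsilon))$ evaluations, and a number of arithmetic operations polynomial in $n$ and $\log(2+W/\varepsilon)$, we can find $B$ and $p$ such that $B$ maximizes each of $\omega_1+p$ and $\omega_2-p$ to within $\frac32r^2\varepsilon$. In particular, $B$ maximizes $\omega_1+\omega_2$ to within $3r^2\varepsilon$.*

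*Proof.* No walk is profitable in the first phase, since every arc has gain at most $W$. By Lemma 6.4, each later phase starts within $6r^2\delta$ of the optimum. By Lemma 6.3, it makes at most $3r^2$ cancellations. Each exchange graph takes $O(nr)$ evaluations to build. The last phase has $\delta=\varepsilon$, and Lemma 6.4 supplies the prices. ■

The order of the error in this price certificate cannot be improved. Let $r$ be even, $n=2r$, and $|Y|=r$. Put
$$\omega_1(B)=\tfrac\varepsilon2\,(|B\cap Y|-r/2)^2,\qquad\omega_2=-\omega_1.$$
Both functions have defect at most $\varepsilon$. Averaging over $Y$ and $V-Y$ gives $\max(\omega_1+p)\ge r^2\varepsilon/8+p(V)/2$. Averaging over the sets with $|B\cap Y|=r/2$ gives $\max(\omega_2-p)\ge-p(V)/2$. So for every $B$ and $p$, the two errors add up to at least $r^2\varepsilon/8$.

Finally, call a real valuation $g$ on $n$ items *$\varepsilon$-substitutes* if its lift to $n$-sets, using $n$ dummy elements as in Section 2.2, has defect at most $\varepsilon$.

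**Corollary 6.6** *Suppose that $s$ bidders have $\varepsilon$-substitutes valuations $g_i$, with $\varepsilon>0$, $g_i(\emptyset)=0$, and $|g_i|\le W$. Then disjoint bundles whose total value is within $6n^2\varepsilon$ of the maximum can be found with value queries, in time polynomial in $n$, $s$, and $\log(2+W/\varepsilon)$.*

*Proof.* Let the ground set consist of all bidder–item pairs and $n$ dummies, and put $r=n$. Let $\omega_1(B)$ be the total value of the bundles named by $B$.

In an octahedron, a bidder who owns at most one of the four elements contributes equally to all three sums. If at most one bidder owns two or more of them, the defect there is at most $\varepsilon$. If two bidders own two each, then two sums are equal and the third exceeds them by at most $2\varepsilon$. Hence $\omega_1$ has defect at most $2\varepsilon$.

Let $\omega_2$ subtract $nW+7n^2\varepsilon$ for every use of an item after its first. This is a valuated matroid by Theorem 2.2⟨a⟩. Apply Theorem 6.5 with $2\varepsilon$. The set of all dummies has total value zero, so the returned set uses no item twice. ■
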